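# A partial inexact method that calibrates noise-dominated random correlation matrices in a bounded number of iterations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The nearest correlation matrix problem with entrywise bounds is a standard test for splitting methods, and reported iteration counts grow with the order $n$ of the matrix. We prove that this growth can be removed for a class of random data. Our method uses one eigendecomposition per step and converges for every data matrix. Suppose that the data matrix is a matrix of spectral norm at most $\log n$ plus symmetric noise with independent, identically distributed, centered entries that are Lipschitz functions of Gaussian vectors. Suppose also that the noise has spectral size $\rho$ between a positive power of $n$ and $O(\sqrt n)$, and that the off-diagonal bounds allow a fixed interval around zero. Then, for every fixed $\alpha<1/5$ and with probability tending to one, the relative error after $k$ iterations is at most $\rho^{-\alpha(k+2)}$ for all $k$. Hence any fixed inverse polynomial accuracy costs a bounded number of eigendecompositions.

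**Keywords:** Convex programming; Nearest correlation matrix; Alternating minimization; Average-case complexity; Random matrix

(2020 MSC 65K05, 90C22, 90C25, 60B20)

## 1 Introduction

This paper concerns the matrix calibration problem

$$\min\{\tfrac12\|X-C\|_F^2 \mid X\in S^n_+\cap S_B\}. \tag{1}$$

Here $C$ belongs to the space $S^n$ of real symmetric matrices, $S^n_+$ is the positive semidefinite cone, and $S_B=\{Y\in S^n\mid H_L\le Y\le H_U\}$ is a box whose diagonal entries are fixed at one. Off-diagonal bounds $\pm1$ give the nearest correlation matrix problem. Every feasible matrix has trace $n$, so (1) has the separable form

$$\min \tfrac12\|X-C\|_F^2,\quad \text{s.t. } X-Y=0,\ X\in\mathcal X,\ Y\in S_B, \tag{2}$$

where $\mathcal X=\{X\in S^n_+\mid \operatorname{tr}X=n\}$. We denote the solution of (1) by $X^*$.

Problem (1) arises in finance and statistics [2, 3]. It is also a common test for alternating direction methods [4, 5], whose cost is dominated by one eigendecomposition per iteration. Chen, Li and Zhang [1] proposed a partial inexact proximal point method, which solves one subproblem exactly, treats the other by a projection, and then makes a correction. On (1) it needed fewer iterations than two earlier methods. Its count nevertheless rose from 59 at $n=100$ to 111 at $n=800$, and the other two counts more than doubled. This raises the question whether the number of eigendecompositions has to grow with $n$.

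The available theory does not answer this question. Without off-diagonal bounds, Higham's alternating projection method [2] is equivalent to the dual gradient iteration

$$\lambda^{k+1}=\lambda^k-\big(\operatorname{diag}P_{S^n_+}(C+\operatorname{Diag}\lambda^k)-\mathbf 1\big), \tag{3}$$

see Ref. [6]. Newton methods [7–9] and Anderson acceleration [10] are much faster in experiments. However, the quadratic convergence theorems for Newton methods are local and do not bound the number of iterations from a given starting point. The standard interior point bound contains a factor $\sqrt n$ [11]. Average-case iteration counts are known for random least squares problems [12], and Refs. [13, 14] study values and ranks of random semidefinite programs with unit diagonal. To our knowledge, no iteration bound independent of $n$ has been published for (1) with the random data considered here.

We make two changes to (3). We project onto $\mathcal X$ instead of $S^n_+$, and we multiply the step by

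$$\beta=\frac{\|C\|_F}{2\sqrt n}.$$

For entries of order one, this step is of order $\sqrt n$, far outside the classical range $(0,2)$. A backtracking test makes the method convergent for every $C$. For the noise-dominated random data of Assumptions 1–3 below, we prove that, with probability tending to one, no step is rejected and relative accuracy $\varepsilon$ costs

$$O\Big(1+\frac{\log(1/\varepsilon)}{\log n}\Big)$$

eigendecompositions, starting from the zero multiplier. The reason is that, on diagonal multipliers of trace zero, the dual Hessian is asymptotically a multiple of the identity throughout a region containing all the iterates.

The components of the algorithm are classical. It is Tseng's alternating minimization method [15] with a matrix step size and backtracking. A redundant trace constraint is also used in the spectral bundle method [16], and the role of the top eigenvectors of the noise is familiar from Ref. [13]. Our contribution is the choice of the long step, the uniform Hessian estimate that justifies it, and the resulting complexity bound.

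Section 2 lists the assumptions and the known facts that we use. Section 3 states the method, and Section 4 proves its convergence for arbitrary $C$. Section 5 proves the iteration bound for random data. Section 6 concludes.

## 2 Preliminaries

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ denote the spectral, Frobenius and entrywise maximum norms. For vectors we use the Euclidean norm $|\cdot|$ and the maximum norm $|\cdot|_\infty$. We write $D_h=\operatorname{Diag}h$ and $M_+=P_{S^n_+}(M)$.

The entrywise product of symmetric matrices satisfies
$$h^T(A\circ B)h=\operatorname{tr}(AD_hBD_h).$$
By Schur's product theorem, $A\preceq A'$ and $B\succeq0$ imply $A\circ B\preceq A'\circ B$.

**Lemma 2.1** Let $Q$ be the projection onto $\{X\succeq0\mid\operatorname{tr}X=c\}$, where $c>0$. Then $Q(M)=(M-t(M)I)_+$ for a unique number $t(M)$, and

$$|t(M)-t(M')|\le\|M-M'\|,\qquad \|Q(M)-Q(M')\|_F^2\le\langle Q(M)-Q(M'),M-M'\rangle. \tag{4}$$

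For almost every $M$, the matrix $M-t(M)I=\sum_a y_au_au_a^T$ is nonsingular, and $Q$ has the derivative

$$\mathcal J[A]=\Omega[A]-\frac{\langle P,A\rangle}{r}P,\qquad u_a^T\Omega[A]u_b=\frac{(y_a)_+-(y_b)_+}{y_a-y_b}\,u_a^TAu_b. \tag{5}$$

Here $P$ is the projector onto the range of $Q(M)$, $r=\operatorname{tr}P$, and the quotient means a derivative when $y_a=y_b$. The operator $\mathcal J$ is self-adjoint, its spectrum lies in $[0,1]$, and $\operatorname{tr}\mathcal J[A]=0$.

**Proof** The formula for $Q$ is the optimality condition of the projection. The inequalities (4) follow from monotonicity of eigenvalues and firm nonexpansiveness.

If $M-t(M)I$ is singular, the decreasingly ordered eigenvalues of $M$ satisfy $\sum_{a\le j}(x_a-x_{j+1})=c$ for some $j$. Each ray from the origin contains at most $n$ such matrices, so they form a null set. Elsewhere, (5) follows from the Daleckii–Krein formula for the derivative of a matrix function [17] and implicit differentiation of the trace condition. The last assertions hold because $Q$ projects onto a convex set on which the trace is constant. □

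Since $Q$ is Lipschitz, a bound on $\mathcal J$ that holds almost everywhere in an open set can be integrated along every segment in that set. One integrates along almost all nearby parallel segments and passes to the limit.

We use the following assumptions. Section 4 needs only the first.

**Assumption 1** The bounds $H_L,H_U\in S^n$ have unit diagonal, and $(H_L)_{ij}\le-\omega$, $(H_U)_{ij}\ge\omega$ for $i\ne j$, where $\omega>0$ is fixed.

**Assumption 2** $C=C_0+\rho W$, where $C_0\in S^n$ is deterministic and $W$ is symmetric with zero diagonal and
$$W_{ij}=\chi(\zeta_{ij})/\sqrt{n-1},\qquad i<j.$$
The $\zeta_{ij}$ are independent standard Gaussian vectors in $\mathbf R^d$, and $\chi:\mathbf R^d\to\mathbf R$ is a fixed Lipschitz function such that $\chi(\zeta_{ij})$ has mean zero and variance one.

**Assumption 3** $\|C_0\|\le\log n$ and $n^{c_0}\le\rho\le\sqrt n/c_0$ for a fixed $c_0>0$.

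Gaussian, uniform and triangular noise are all allowed. For example, let $C=R+R^T-\mathbf 1\mathbf 1^T+I$, where $R$ has independent entries uniform on $[0,1]$. After conditioning on the diagonal, this matrix satisfies Assumptions 2 and 3 with $\rho=\sqrt{(n-1)/6}$.

Whenever these two assumptions are in force, $n$ is taken sufficiently large. We write $A\lesssim B$ if $A\le cB$ for a constant $c$ independent of $n$, and $A\asymp B$ if also $B\lesssim A$. We write $A\prec B$ if $A\le\ell_nB$ for a deterministic sequence $\ell_n=n^{o(1)}$. This sequence may change from line to line, and it is eventually smaller than any fixed positive power of $\rho$. "With high probability" means with probability tending to one, uniformly in $C_0$ and $\rho$.

Let $\mu$ be the semicircle law, with density $\sqrt{4-x^2}/(2\pi)$ on $[-2,2]$.

**Lemma 2.2** Under Assumption 2, the following statements hold.

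(i) With high probability, the eigenvalues $x_a$ and the unit eigenvectors $u_a$ of $W$ satisfy
$$(\|W\|-2)_+\prec n^{-2/3},\qquad \sup_x\Big|\frac{\#\{a\mid x_a\le x\}}n-\mu((-\infty,x])\Big|\prec\frac1n,\qquad \max_a|u_a|_\infty^2\prec\frac1n.$$

(ii) There is $c>0$ with the following property. If $\mathcal A$ is a Borel set with $\mathbf P(W\in\mathcal A)\ge1/4$, then, with probability at least $1-4e^{-cnt^2}$, some element of $\mathcal A$ is within Frobenius distance $t$ of $W$.

Part (i) follows from Theorems 2.1 and 2.2 of Erdős, Yau and Yin [18]. For the eigenvectors, one uses their bound on the diagonal of the resolvent together with $u_a(j)^2\le\eta\operatorname{Im}[(W-x_a-\mathrm i\eta)^{-1}]_{jj}$ at $\eta=n^{-1+o(1)}$. Part (ii) is Gaussian concentration [19], since $W$ is an $O(n^{-1/2})$-Lipschitz function of $(\zeta_{ij})$.

For a permutation $\pi$, put $(M^\pi)_{ij}=M_{\pi(i)\pi(j)}$. A set is *invariant* if it is preserved by all these maps. A map $F$ is *equivariant* if $F(M^\pi)=F(M)^\pi$. The matrices $W^\pi$ and $W$ have the same law. We denote by $\mathcal G_0$ the invariant set of matrices satisfying Lemma 2.2(i), with a fixed choice of $\ell_n$.

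## 3 Method for solving (2)

For $\beta\ge1$, let $H$ be the operator on $S^n$ that multiplies the diagonal entries by $\beta$ and leaves the other entries unchanged. Put $\|A\|_{H^{-1}}^2=\langle A,H^{-1}A\rangle$ and
$$q(\Lambda)=\max_{X\in\mathcal X}\{\langle\Lambda,X\rangle-\tfrac12\|X-C\|_F^2\},\qquad g(\Lambda)=\max_{Y\in S_B}\{-\langle\Lambda,Y\rangle\}.$$
The dual of (2) is to minimize $q+g$. The gradient $\nabla q(\Lambda)=P_{\mathcal X}(C+\Lambda)$ is 1-Lipschitz.

With the penalty operator $H$, the $Y$-subproblem of the alternating direction method is a projection onto the box, and we solve it exactly. The $X$-subproblem has no closed form. We treat it inexactly by omitting its penalty term, and we monitor the error.

**Algorithm 3.1**

Step 0. Set $\Lambda^0=0$, $X^0=P_{\mathcal X}(C)$, $\beta=\beta_0=\max\{1,\|C\|_F/(2\sqrt n)\}$ and $k=0$.

Step 1. Compute
$$\tilde Y^k=P_{S_B}(X^k-H^{-1}\Lambda^k),\qquad \tilde\Lambda^k=\Lambda^k-H(X^k-\tilde Y^k).$$

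Step 2. Compute $\tilde X^k=P_{\mathcal X}(C+\tilde\Lambda^k)$ and
$$\xi_k=q(\tilde\Lambda^k)-q(\Lambda^k)-\langle X^k,\tilde\Lambda^k-\Lambda^k\rangle.$$

Step 3. If
$$\xi_k\le\tfrac34\|\tilde\Lambda^k-\Lambda^k\|_{H^{-1}}^2, \tag{6}$$
set $(X^{k+1},\Lambda^{k+1})=(\tilde X^k,\tilde\Lambda^k)$ and increase $k$ by one. Otherwise reject the step and replace $\beta$ by $\max\{1,\beta/2\}$. Return to Step 1.

Each pass requires one projection onto $\mathcal X$, obtained from one eigendecomposition, and $O(n^2)$ further operations. The value of $q$ is read off from that projection. The algorithm does not use $\rho$ or the law of the noise.

## 4 Convergence

In this section $C$ is arbitrary. Put $G=q+g$.

**Lemma 4.1** For every accepted step and every $\Lambda\in S^n$,
$$G(\Lambda^{k+1})-G(\Lambda)\le\tfrac34\|\Lambda^{k+1}-\Lambda^k\|_{H^{-1}}^2-\langle H^{-1}(\Lambda^{k+1}-\Lambda^k),\Lambda^{k+1}-\Lambda\rangle.$$

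**Proof** The operator $H$ preserves the normal cones of the box. Step 1 therefore shows that $-\Lambda^{k+1}$ is normal to $S_B$ at $\tilde Y^k$, that is, $-\tilde Y^k\in\partial g(\Lambda^{k+1})$. Together with convexity of $q$, this gives
$$G(\Lambda^{k+1})-G(\Lambda)\le\xi_k+\langle X^k-\tilde Y^k,\Lambda^{k+1}-\Lambda\rangle.$$
Now use Step 1 and (6). □

**Theorem 4.2** Under Assumption 1, Algorithm 3.1 rejects at most $\lceil\log_2\beta_0\rceil$ steps, and $\|X^k-X^*\|_F^2=o(1/k)$.

**Proof** If $\beta=1$, then (6) holds because $\nabla q$ is 1-Lipschitz. This bounds the number of rejections and shows that $H$ is eventually constant.

The matrix $I$ lies in the relative interiors of $\mathcal X$ and $S_B$. By Fenchel duality [20], $G$ has a minimizer $\Lambda^*$, with $X^*=\nabla q(\Lambda^*)$ and $-X^*\in\partial g(\Lambda^*)$. Put
$$G_k=G(\Lambda^k)-G(\Lambda^*),\qquad d_k=\|\Lambda^{k+1}-\Lambda^k\|^2_{H^{-1}}.$$
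Lemma 4.1 with $\Lambda=\Lambda^k$ gives $G_{k+1}\le G_k-d_k/4$, so $\sum_kd_k<\infty$. With $\Lambda=\Lambda^*$ it gives
$$2G_{k+1}\le\|\Lambda^k-\Lambda^*\|_{H^{-1}}^2-\|\Lambda^{k+1}-\Lambda^*\|_{H^{-1}}^2+\tfrac12d_k.$$
Thus $(G_k)$ is summable and nonincreasing, and $G_k=o(1/k)$. Finally, since $\nabla q$ is 1-Lipschitz,
$$\tfrac12\|X^k-X^*\|_F^2\le q(\Lambda^k)-q(\Lambda^*)-\langle X^*,\Lambda^k-\Lambda^*\rangle\le G_k.\qquad\square$$

## 5 Iteration count for random data

Assumptions 1–3 hold throughout this section. Put
$$\delta=\rho^{-2/5},\qquad p=\delta^{3/2}=\rho^{-3/5},\qquad \tau=\frac{6\log n}{\rho}.$$
Then $\delta p=1/\rho$, $1/n\lesssim\delta^5$ and $n\tau^2\gtrsim\log^2n$.

Define $E$ by $\int(x-E)_+\,d\mu=1/\rho$. The integral is of order $(2-E)^{5/2}$, so $E=2-\kappa\delta$ with $\kappa\asymp1$. On the interval $[-3,2+\delta/2]$ define
$$v(x)=\frac{\delta}{2+\delta-x},\qquad f(x)=\frac{(x-E)_+}{\delta},\qquad \mathcal F=\{v,v^2,f\}.$$
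We have $0<v\le2$, and $v(x)\ge1/(1+\kappa)$ for $x\ge E$. Hence every $\varphi\in\mathcal F$ is nondecreasing and satisfies

$$0\le\varphi\lesssim v,\qquad |\varphi(x)-\varphi(y)|\lesssim|v(x)-v(y)|=v(x)v(y)\frac{|x-y|}{\delta}. \tag{7}$$

Write $\bar\varphi=\int\varphi\,d\mu$. The formula $\int(y-x)^{-1}d\mu(x)=(y-\sqrt{y^2-4})/2$ for $y>2$, its derivative, and the definition of $E$ give

$$\bar v=\delta(1+O(\sqrt\delta)),\qquad \overline{v^2}\asymp p,\qquad \bar f=p. \tag{8}$$

We abbreviate $V=v(W)$ and $V'=v(W')$. For $W\in\mathcal G_0$ and $\varphi\in\mathcal F$, Lemma 2.2(i) yields

$$\Big|\frac1n\operatorname{tr}\varphi(W)-\bar\varphi\Big|\prec\frac1n,\qquad \operatorname{tr}V^2\lesssim np,\qquad \max_i|Ve_i|^2\prec p. \tag{9}$$

For $W,W'\in\mathcal G_0$ we also have

$$\varphi(W')-\varphi(W)=VKV'\quad\text{with}\quad\|K\|_F\lesssim\|W'-W\|_F/\delta. \tag{10}$$

Indeed, let $(x_a,u_a)$ and $(x'_b,u'_b)$ be orthonormal eigenpairs of $W$ and $W'$. Then
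$$u_a^T(\varphi(W')-\varphi(W))u'_b=(\varphi(x'_b)-\varphi(x_a))u_a^Tu'_b,\qquad u_a^T(W'-W)u'_b=(x'_b-x_a)u_a^Tu'_b,$$
and (10) follows from (7).

The first lemma converts stability with respect to the data into entrywise bounds.

**Lemma 5.1** Let $Z\in S^n$ be deterministic with $\|Z\|\le(\log n)/\rho$. Let $\mathcal G$ be an invariant Borel set that contains $W+Z$ with high probability. Suppose that $F:\mathcal G\to S^n$ is Borel and equivariant, and that
$$\|F(M)-F(M')\|_{\max}\le\eta\quad\text{whenever } M,M'\in\mathcal G,\ \|M-M'\|_F\le\tau.$$
Then, with high probability, any two diagonal entries of $F(W+Z)$ differ by at most $5\eta$, and so do any two off-diagonal entries.

**Proof** Let $m_{ij}$ be a median of $F_{ij}(W+Z)$ conditional on $W+Z\in\mathcal G$. The two parts of this event on which $F_{ij}\le m_{ij}$ and $F_{ij}\ge m_{ij}$ each have probability at least $1/4$. Apply Lemma 2.2(ii) to both with $t=\tau$, and take a union bound over $i,j$. It follows that the set
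$$\mathcal E=\{W\mid W+Z\in\mathcal G,\ |F_{ij}(W+Z)-m_{ij}|\le\eta\ \text{for all } i,j\}$$
has probability tending to one.

Let $\pi$ move at most four indices. Then $Z^\pi-Z$ is supported on four rows and four columns, so $\|Z^\pi-Z\|_F\le2\sqrt8\|Z\|\le\tau$. Since $\mathbf P(\mathcal E)>1/2$, there is a matrix $W$ with $W,W^\pi\in\mathcal E$. The matrices $(W+Z)^\pi$ and $W^\pi+Z$ belong to $\mathcal G$ and are within distance $\tau$. By equivariance, $|m_{\pi(i)\pi(j)}-m_{ij}|\le3\eta$.

Such permutations map any diagonal position to any other, and any off-diagonal position to any other. The conclusion therefore holds on $\mathcal E$. □

**Lemma 5.2** With high probability, $\|\varphi(W)-\bar\varphi I\|_{\max}\prec p^2$ for all $\varphi\in\mathcal F$.

**Proof** By (9) and (10), Lemma 5.1 applies with $Z=0$, $\mathcal G=\mathcal G_0$, $F=\varphi$ and $\eta\prec p\tau/\delta\prec p^2$. The average diagonal entry is $\bar\varphi+O(\ell_n/n)$ by (9). The average off-diagonal entry is
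$$\frac{\mathbf 1^T\varphi(W)\mathbf 1-\operatorname{tr}\varphi(W)}{n(n-1)}=O(1/n).$$
Since $1/n\lesssim p^2$, the assertion follows. □

Let $\mathcal G_1\subset\mathcal G_0$ be the invariant set on which these bounds hold. The next estimate holds for all directions $h$ at once. This is needed because the directions chosen by the algorithm depend on $W$.

**Lemma 5.3** With high probability, for all $\varphi,\psi\in\mathcal F$ and all $h\perp\mathbf 1$,

$$\big|h^T(\varphi(W)\circ\psi(W))h-\bar\varphi\bar\psi|h|^2\big|\prec p^2|h|^2. \tag{11}$$

**Proof** Fix $\varphi,\psi$ and put
$$\Phi=\varphi(W)-\bar\varphi I,\qquad \Psi=\psi(W)-\bar\psi I,\qquad B=\Phi\circ\Psi.$$
On $\mathcal G_1$, the matrix $\varphi(W)\circ\psi(W)-\bar\varphi\bar\psi I-B$ is diagonal with norm $\prec p^2$. It suffices to bound $h^TBh$. By (7)–(9), the rows of $\Phi$ and $\Psi$ have squared norms $\prec p$. Hence, on $\mathcal G_1$,

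$$\operatorname{tr}B^2\prec np^5,\qquad \operatorname{tr}(V^2\circ\Phi^2)+\operatorname{tr}(V^2\circ\Psi^2)\prec np^2. \tag{12}$$

*A fixed test vector.* Let $\Pi$ be the projector onto $\mathbf 1^\perp$. For a set $S$ of $s\ge1$ indices, put $h_S=\Pi\mathbf 1_S/\sqrt s$. Then $|h_S|\le1$ and $|h_S|_\infty\le s^{-1/2}$. For a fixed $A\succeq0$ and a uniformly random permutation $\pi$,
$$\mathbf E_\pi\,h_S^TA^\pi h_S=|h_S|^2\frac{\operatorname{tr}(\Pi A)}{n-1}\le\frac{\operatorname{tr}A}{n-1}.$$
Apply this and Markov's inequality to the three matrices in (12). For each $W\in\mathcal G_1$, at least half of the permutations take $W$ to a matrix satisfying

$$|Bh_S|\prec p^{5/2},\qquad \|VD_{h_S}\Phi\|_F+\|VD_{h_S}\Psi\|_F\prec p, \tag{13}$$

with $\ell_n$ independent of $S$. Thus the set $\mathcal A_S$ of matrices in $\mathcal G_1$ satisfying (13) has probability at least $1/4$.

*All test vectors.* Denote the random matrix by $W'$ for the rest of the proof, and mark the corresponding matrices with primes. There are at most $n^s$ sets of size $s$, and $\sum_{s\ge1}4n^se^{-cn\tau^2s}\to0$. By Lemma 2.2(ii), with high probability $W'\in\mathcal G_1$ and, for every $S$, there is $W\in\mathcal A_S$ with $\|W'-W\|_F\le\tau\sqrt s$. By (10),
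$$\Phi'-\Phi=VK_1V',\qquad \Psi'-\Psi=VK_2V',\qquad \|K_1\|_F+\|K_2\|_F\prec p\sqrt s.$$

Let $T$ be any set with $|T|\ge s$, and put $x=h_S$, $y=h_T$. Then
$$x^TB'y=x^TBy+\langle K_1,VD_x\Psi D_yV'\rangle+\langle K_2,VD_x\Phi D_yV'\rangle+\sum_{i,j}x_iy_j(\Phi'-\Phi)_{ij}(\Psi'-\Psi)_{ij}.$$
We bound the absolute values of the four terms, using $\|V\|,\|V'\|\le2$ and $|x|_\infty,|y|_\infty\le s^{-1/2}$. The first is $\prec p^{5/2}$ by (13). The second and third are $\prec p\sqrt s\cdot p\cdot s^{-1/2}=p^2$, again by (13). The fourth is $\prec s^{-1}(p\sqrt s)^2=p^2$. No union bound over the larger set $T$ was needed.

Since $B'$ is symmetric, we conclude that

$$|(\Pi\mathbf 1_S)^TB'(\Pi\mathbf 1_T)|\prec p^2\sqrt{|S||T|}\quad\text{for all } S,T. \tag{14}$$

*General vectors.* We use level sets, as in the converse of the expander mixing lemma [21]. Let $h\perp\mathbf 1$ be a unit vector and $S_t^\pm=\{i\mid\pm h_i>t\}$. Then
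$$h=\int_0^1(\Pi\mathbf 1_{S_t^+}-\Pi\mathbf 1_{S_t^-})\,dt,\qquad \int_0^1|S_t^\pm|^{1/2}dt\le\int_0^1\min\{\sqrt n,1/t\}\,dt\lesssim\log n.$$
Now (14) gives $|h^TB'h|\prec p^2$. □

Let $\mathcal G_2\subset\mathcal G_1$ be the invariant set on which (11) holds. Fix $\alpha'\in(0,1/5)$ and put $\gamma=\rho^{-\alpha'}$. Since $\sqrt\delta=\rho^{-1/5}$, we have $\ell_n\sqrt\delta=o(\gamma)$ and $\ell_np=o(\gamma\delta)$. The next two lemmas are deterministic.

**Lemma 5.4** Let $W\in\mathcal G_0$, $W'\in S^n$ and $\|W'-W\|<3\gamma\delta$. Then, for a constant $c$,

$$(1-c\gamma)V\preceq V'\preceq(1+c\gamma)V,\qquad V'^2\preceq2V^2, \tag{15}$$

$$\|V^{-1}(f(W')-f(W))V^{-1}\|\prec\gamma. \tag{16}$$

**Proof** The spectra of both matrices lie in $[-3,2+\delta/2]$. Put $Z=(W'-W)/\delta$, so that $\|Z\|<3\gamma$ and $V^{-1}=V'^{-1}+Z$. Since $V^{-1}\succeq I/2$, the first part of (15) follows by inversion. The second follows from $\|V^{-1}V'\|=\|I+ZV'\|\le1+6\gamma$.

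The functions $f$ and $f/v$ are bounded. Hence
$$\|V^{-1}f(W')V^{-1}-(f/v^2)(W')\|\lesssim\gamma.$$
Moreover, $(f/v^2)(x)=F_0((x-2)/\delta)$, where $F_0(y)=(y+\kappa)(1-y)^2$ on $[-\kappa,1]$ and $F_0=0$ elsewhere. This function is continuous and its derivative has total variation $O(1)$. Its Fourier transform is therefore $O((1+w^2)^{-1})$.

For symmetric $A,A'$ we have $\|e^{\mathrm iwA}-e^{\mathrm iwA'}\|\le\min\{2,|w|\|A-A'\|\}$. Fourier inversion gives
$$\|(f/v^2)(W')-(f/v^2)(W)\|\lesssim\int_{\mathbf R}\frac{\min\{2,3\gamma|w|\}}{1+w^2}\,dw\lesssim\gamma\log(1/\gamma).$$
These two estimates prove (16). □

From now on, $Q$ is the projection onto $\rho^{-1}\mathcal X$, so that $P_{\mathcal X}(\rho M)=\rho Q(M)$. Define the open invariant set
$$\mathcal N=\{M\in S^n\mid\|M-W\|<\gamma\delta\text{ for some }W\in\mathcal G_2\}.$$

**Lemma 5.5** For every $M\in\mathcal N$,

$$\|\rho Q(M)-I\|_{\max}\prec\gamma,\qquad \operatorname{rank}Q(M)\lesssim np. \tag{17}$$

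For almost every $M\in\mathcal N$, the derivative $\mathcal J$ of $Q$ satisfies

$$\Big|\langle D_h,\mathcal J[D_h]\rangle-\frac2\rho|h|^2\Big|\prec\frac\gamma\rho|h|^2\quad\text{for all }h\perp\mathbf 1, \tag{18}$$

$$\max_i\|\mathcal J[e_ie_i^T]\|_F\prec p. \tag{19}$$

**Proof** Choose $W\in\mathcal G_2$ with $\|M-W\|<\gamma\delta$. By (8) and (9), the function $x\mapsto n^{-1}\operatorname{tr}(W-xI)_+$ equals $1/\rho+O(\ell_n\delta/n)$ at $E$. By Lemma 2.2(i), it decreases at rate $\gtrsim p$ for $x\le E+\kappa\delta/2$. Since $\ell_n/n=o(\gamma p)$, we get $|t(W)-E|<\gamma\delta$. Put $W'=M-(t(M)-E)I$. By (4),
$$\|W'-W\|<3\gamma\delta,\qquad \rho Q(M)=f(W')/p.$$

By (16) and (9), $\|f(W')-f(W)\|_{\max}\prec\gamma p$. Lemma 5.2 and $\bar f=p$ now give the first part of (17). The projector onto the range of $Q(M)$ satisfies

$$P\preceq(1+\kappa)^2V'^2\preceq2(1+\kappa)^2V^2. \tag{20}$$

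Taking traces gives the second part.

Now suppose that $E$ is not an eigenvalue of $W'$. In terms of the eigenvalues of $W'$, the quotient in (5) is
$$\Omega(x,y)=\delta\frac{f(x)-f(y)}{x-y}.$$
By (7), $0\le\Omega(x,y)\lesssim v(x)v(y)$. Thus $\|\Omega[e_ie_i^T]\|_F\lesssim(V'^2)_{ii}\prec p$. The other term of $\mathcal J[e_ie_i^T]$ has norm $P_{ii}/\sqrt r\prec p$ by (20). This proves (19).

For (18) we use the estimate

$$|\Omega(x,y)-f(x)v(y)-v(x)f(y)|\lesssim v(x)^2v(y)^2. \tag{21}$$

If $x,y<E$, its left side is zero. If $x,y>E$, its left side is bounded and $v(x),v(y)\gtrsim1$. If $x>E>y$, its left side equals $\Omega(x,y)v(y)/v(x)\lesssim v(y)^2$, and $v(x)\gtrsim1$. The remaining case is symmetric.

Evaluate (21) at pairs of eigenvalues of $W'$, multiply by $(u_a^TD_hu_b)^2$ and sum. This gives
$$\big|\langle D_h,\Omega[D_h]\rangle-2h^T(f(W')\circ V')h\big|\lesssim h^T(V'^2\circ V'^2)h.$$
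Let $h\perp\mathbf 1$ be a unit vector. By (8) and (11),
$$h^T(V^2\circ V^2)h\prec p^2=\frac{\sqrt\delta}{\rho},\qquad h^T(V^2\circ V)h\lesssim\frac1\rho,\qquad \Big|h^T(f(W)\circ V)h-\frac1\rho\Big|\prec\frac{\sqrt\delta}\rho.$$
By (15) and Schur's product theorem, $V'^2\circ V'^2\preceq4V^2\circ V^2$ and
$$h^T(f(W')\circ V')h=(1+O(\gamma))\,h^T(f(W')\circ V)h.$$
By (16), $\pm(f(W')-f(W))\preceq\ell_n\gamma V^2$. Replacing $f(W')$ by $f(W)$ in the last form therefore changes it by $\prec\gamma/\rho$. Combining these estimates,

$$\Big|\langle D_h,\Omega[D_h]\rangle-\frac2\rho\Big|\prec\frac\gamma\rho. \tag{22}$$

Finally, the Cauchy–Schwarz inequality and (20) give
$$\frac{\langle P,D_h\rangle^2}{r}\le\|PD_hP\|_F^2=h^T(P\circ P)h\lesssim h^T(V^2\circ V^2)h\prec\frac{\sqrt\delta}\rho.$$
Now (18) follows from (5) and (22). □

**Theorem 5.6** Let Assumptions 1–3 hold and fix $\alpha\in(0,1/5)$. With probability tending to one as $n\to\infty$, Algorithm 3.1 rejects no step, and

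$$\|X^k-X^*\|_F\le\rho^{-\alpha(k+2)}\|X^*\|_F\qquad\text{for all }k\ge0. \tag{23}$$

On this event, for every $\varepsilon\in(0,1)$, relative error $\varepsilon$ is reached with at most
$$\max\Big\{1,\frac{\log(1/\varepsilon)}{\alpha\log\rho}\Big\}$$
eigendecompositions.

**Proof** It suffices to treat $\alpha\ge1/10$. Choose $\alpha'\in(\alpha,1/5)$ in the definition of $\gamma$. For $M\in S^n$ and $z\perp\mathbf 1$, put
$$\beta(M)=\frac{\rho\|M\|_F}{2\sqrt n},\qquad T_M(z)=z-\beta(M)\big(\operatorname{diag}Q(M+D_z)-\rho^{-1}\mathbf 1\big).$$
The trace constraint gives $T_M(z)\perp\mathbf 1$. Define $z^0(M)=0$ and $z^{k+1}(M)=T_M(z^k(M))$. Each map $M\mapsto D_{z^k(M)}$ is continuous and equivariant. Let
$$\mathcal N_0=\{M\mid\|M-W\|<\gamma\delta/3\text{ for some }W\in\mathcal G_2\},\qquad \mathcal B=\{z\perp\mathbf 1\mid|z|_\infty\le\gamma\delta/3\}.$$
Since $\|C_0\|/\rho\le\tau=o(\gamma\delta)$, the matrix $C/\rho$ lies in $\mathcal N_0$ with high probability. By Lemma 2.2(i), $\beta(M)=(1+O(\gamma))\rho/2$ on $\mathcal N_0$.

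*Contraction.* The derivative of $T_M$ is the self-adjoint map $h\mapsto h-\beta(M)\operatorname{diag}\mathcal J[D_h]$ on $\mathbf 1^\perp$. Wherever (18) holds, its norm is $\prec\gamma$. Integration gives

$$|T_M(z)-T_M(z')|\le\rho^{-\alpha}|z-z'|,\qquad M\in\mathcal N_0,\quad z,z'\in\mathcal B. \tag{24}$$

*Dependence on the data.* Let $M,M'\in\mathcal N_0$ with $\|M-M'\|_F\le\tau$, and let $z\in\mathcal B$. The segment from $M+D_z$ to $M'+D_z$ lies in $\mathcal N$.

For a unit vector $h\perp\mathbf 1$ and $A\in S^n$, Lemma 2.1 and (18) give
$$|\langle D_h,\mathcal J[A]\rangle|\le\langle D_h,\mathcal J[D_h]\rangle^{1/2}\|A\|_F\lesssim\rho^{-1/2}\|A\|_F.$$
As $\operatorname{diag}\mathcal J[A]\perp\mathbf 1$, it follows that $|\operatorname{diag}\mathcal J[A]|\lesssim\rho^{-1/2}\|A\|_F$. By (19), we also have $|\operatorname{diag}\mathcal J[A]|_\infty\prec p\|A\|_F$.

Furthermore, $|\beta(M)-\beta(M')|\le\rho\tau/(2\sqrt n)$. The vector multiplied by $\beta$ has norm at most $\sqrt n/\rho$ by (17), so the change in $\beta$ contributes at most $\tau$. Since $\rho\tau\prec1$, we obtain

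$$|T_M(z)-T_{M'}(z)|\prec\rho^{-1/2},\qquad |T_M(z)-T_{M'}(z)|_\infty\prec p. \tag{25}$$

*The first iterates stay in $\mathcal B$.* Let $\mathcal N_k$ be the invariant set of those $M\in\mathcal N_0$ for which $z^0(M),\dots,z^k(M)\in\mathcal B$. Suppose that $C/\rho\in\mathcal N_k$ with high probability. This holds for $k=0$.

For $M,M'\in\mathcal N_k$ with $\|M-M'\|_F\le\tau$, repeated use of (24) and (25) gives $|z^k(M)-z^k(M')|\prec\rho^{-1/2}$. One more use gives
$$|z^{k+1}(M)-z^{k+1}(M')|_\infty\prec\rho^{-\alpha-1/2}+p\le2p,$$
because $\alpha\ge1/10$. Apply Lemma 5.1 with $Z=C_0/\rho$, $\mathcal G=\mathcal N_k$ and $F(M)=D_{z^{k+1}(M)}$. The entries of $z^{k+1}$ sum to zero. Hence, with high probability,

$$|z^{k+1}(C/\rho)|_\infty\prec p. \tag{26}$$

Since $\ell_np=o(\gamma\delta)$, it follows that $C/\rho\in\mathcal N_{k+1}$ with high probability. By induction, this conclusion and (26) hold for every fixed $k$.

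*All iterates stay in $\mathcal B$.* Write $z^k=z^k(C/\rho)$. Put $k_0=\lceil1/(\alpha c_0)\rceil$, so that $\rho^{-\alpha k_0}\le1/n$. Work on the event that $C/\rho\in\mathcal N_0$ and (26) holds for all $k<k_0$. Its probability tends to one, and on it $|z^1|\prec\sqrt n\,p$.

As long as $z^0,\dots,z^k\in\mathcal B$, (24) gives $|z^{k+1}-z^k|\le\rho^{-\alpha k}|z^1|$. The total displacement after iteration $k_0$ is therefore at most $2|z^1|/n\prec p$. Thus the sequence never leaves $\mathcal B$. It converges to a fixed point $z^*\in\mathcal B$ of $T_{C/\rho}$, and

$$|z^k-z^*|\prec\sqrt n\,p\,\rho^{-\alpha k}\quad\text{uniformly in }k. \tag{27}$$

*Identification with Algorithm 3.1.* We have $\beta_0=\beta(C/\rho)$. Suppose that $\Lambda^k=\rho D_{z^k}$ and that no step has been rejected. By (17), the off-diagonal entries of $X^k$ lie in $(-\omega,\omega)$. Hence $\tilde Y^k$ is $X^k$ with its diagonal replaced by $\mathbf 1$, and $\tilde\Lambda^k=\rho D_{z^{k+1}}$.

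Put $\Delta=\tilde\Lambda^k-\Lambda^k$. By (18), uniformly in $k$,
$$\xi_k=\int_0^1\langle\nabla q(\Lambda^k+s\Delta)-\nabla q(\Lambda^k),\Delta\rangle\,ds=\frac{1+o(1)}\rho\|\Delta\|_F^2=\big(\tfrac12+o(1)\big)\|\Delta\|^2_{H^{-1}}.$$
Thus (6) holds. By induction, no step is rejected and $\Lambda^k=\rho D_{z^k}$ for all $k$.

*The error bound.* The matrix $P_{\mathcal X}(C+\rho D_{z^*})$ has unit diagonal because $z^*$ is a fixed point. By (17), it lies in $S_B$. It minimizes $\frac12\|X-C\|_F^2-\rho\langle D_{z^*},X\rangle$ over $\mathcal X$, and the last term vanishes on $S_B$. Therefore it equals $X^*$.

By (4), (18) and (27),
$$\|X^k-X^*\|_F^2\le\rho\langle D_{z^k-z^*},X^k-X^*\rangle\le3\rho|z^k-z^*|^2\prec n\rho p^2\rho^{-2\alpha k}.$$
By (17), $\|X^*\|_F^2\ge n^2/\operatorname{rank}X^*\gtrsim n/p$. Since $\rho p^3=\rho^{-4/5}$, the relative error is $\prec\rho^{-2/5-\alpha k}$, uniformly in $k$. As $2\alpha<2/5$, this proves (23). The last assertion follows because $X^k$ costs $k+1$ eigendecompositions. □

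**Remark 5.7** If the noise entries have a fixed variance, then $\rho\asymp\sqrt n$. With high probability, the count in Theorem 5.6 is then at most $\max\{1,11\log(1/\varepsilon)/\log n\}$. For a fixed relative tolerance and sufficiently large $n$, the initial projection is already accurate enough.

**Remark 5.8** The estimates also explain why both changes to (3) were made. On the event of Theorem 5.6, consider a point of differentiability of the iteration (3) near its solution. The Jacobian there is $h\mapsto h-\operatorname{diag}\Omega[D_h]$. By (22) and interlacing, at least $n-2$ of its eigenvalues equal $1-(2+o(1))/\rho$. The unit step is thus too short by a factor of about $\rho/2$.

In the direction $\mathbf 1$, however, the curvature is $r/n\gtrsim p$, because $\|X^*\|\lesssim1/p$ and $\operatorname{tr}X^*=n$. Using the step $\rho/2$ in (3) would create an eigenvalue of modulus $\gtrsim\rho^{2/5}$. The projection onto $\mathcal X$ removes this direction.

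## 6 Conclusions

We have given a splitting method for problem (1) that uses one eigendecomposition per step and, under Assumption 1, converges for every data matrix. For the random data of Assumptions 2 and 3, it reaches any fixed inverse polynomial accuracy in a bounded number of steps with high probability. On this class, growth of the iteration count with the dimension is therefore avoidable.

The iteration bound is asymptotic, and we do not claim that the exponent $1/5$ is sharp. It concerns data in which the noise dominates spectrally, and the proof shows that fixed off-diagonal bounds are then inactive for large $n$. Active bounds and data with a strong factor structure are covered only by Theorem 4.2. We report no numerical experiments and make no claim about the instances of Ref. [1], whose data are not specified there.
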